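# A Short Proof of the Unbiasedness of the Generalized Likelihood Ratio Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) method of Peng, Fu, Hu, and Heidergott (2018) estimates derivatives when the sample performance is discontinuous in the parameter. We give a short proof of their unbiasedness theorem. One differential identity supplies both the integration by parts and the explicit weight, and one limit lemma passes from smooth to measurable performances. A cutoff handles Jacobians that are invertible only almost everywhere. We use the original smoothness, invertibility, and integrability conditions, but not the continuity condition. One condition involves surface integrals whose integrand is undefined where the Jacobian is singular; on surfaces containing such points, we read these integrals as upper limits in the parameter.

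**Keywords:** simulation • stochastic derivative estimation • discontinuous sample performance • generalized likelihood ratio

## 1. Introduction

Sensitivity analysis and gradient-based simulation optimization both rely on unbiased derivative estimators. Infinitesimal perturbation analysis differentiates the sample performance and needs it to be continuous (Glasserman 1991). The likelihood ratio (LR) method differentiates the input density and needs the parameter to appear only there (Rubinstein and Shapiro 1993). The GLR estimator of Peng et al. (2018) covers performances $\varphi(g(X;\theta))$ with $g$ smooth and $\varphi$ discontinuous. Their Theorem 2 states that it is unbiased under five conditions, (A.0)–(A.4).

We prove that theorem by differentiating in the direction in which $g$ stays constant. In this direction $\varphi(g)$ does not change, and the GLR weight is the logarithmic derivative of the input density divided by the absolute Jacobian determinant. Our hypotheses are (A.1)–(A.4), with surface integrals through singular points of the Jacobian read as upper limits in $\theta$ (Remark 1).

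The original proof approximates $\varphi$ by continuous and then smooth functions, expands a divergence containing the inverse Jacobian, and interchanges two limits with the derivative. General measurable $\varphi$ needs a separate $L^p$ argument under a stronger condition. This account follows the article's description of its online appendix, which we have not consulted. Peng et al. (2022, 2025) treat modified conditions and uniform inputs.

The closest simplification we know is that of Ren and Fu (2024); see also Puchhammer and L'Ecuyer (2022) for density estimation. Ren and Fu change variables, apply the Leibniz rule on a moving domain, and change variables back. They allow densities that do not vanish on the boundary, but their theorem assumes bounded $\varphi$, bounded support, and invertible $g$. Their extension to local inverses covers the whole support by neighborhoods of invertibility, and unbounded supports are only outlined.

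Several of our ideas are borrowed. The plan of treating smooth performances first and then taking a uniform limit is that of Peng et al. (2018). Identity (3) is Liouville's classical formula, and its consequence for the weight appears, in image coordinates, in Ren and Fu (2024, Proposition 2). Our cutoff is an elementary case of the renormalization of DiPerna and Lions (1989).

Under the hypotheses above, the proof offers the following.

- It differentiates no inverse map, expands no derivative of an inverse matrix, and uses no moving domain.
- One limit lemma treats every measurable $\varphi$ satisfying (A.4). The two approximation lemmas, the continuity condition, and the separate $L^p$ argument are not needed.
- It justifies integration by parts across the singular set of the Jacobian, where the Gauss–Green theorem does not apply directly.

Section 2 gives the theorem and its proof, with the cutoff argument in Appendix A. Section 3 contains applications, and Section 4 concludes.

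## 2. General Theory

Section 2.1 fixes notation, and Section 2.2 derives the identities we need. Section 2.3 explains why singular points need an argument. Section 2.4 states and proves the theorem.

### 2.1. Problem Formulation

Let $\Theta$ be an open interval. The input $X\in\mathbb R^n$ has density $f(\cdot;\theta)$, whose support $\Omega=\{x:f(x;\theta)>0\}$ does not depend on $\theta$. Let $g:\Omega\times\Theta\to\mathbb R^m$ with $m\le n$, and let $\varphi:\mathbb R^m\to\mathbb R$ be measurable. After a fixed reordering of the inputs, put

$$J=(\partial_{x_i}g_j)_{i,j\le m},\qquad D=\det J,\qquad \mathcal N_\theta=\{x\in\Omega:D(x;\theta)=0\}.$$

All conditions are imposed for every $\theta\in\Theta$ and are numbered as in Peng et al. (2018).

**(A.1)** *Matrix invertibility.* The set $\mathcal N_\theta$ has Lebesgue measure zero.

**(A.2)** *Smoothness.* We have $g\in C^2(\Omega\times\Theta)$, $f\in C^1(\mathbb R^n\times\Theta)$, and $f(x;\theta)\to0$ as $|x|\to\infty$.

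Where $D\ne0$, define

$$v=\big((\partial_\theta g)^TJ^{-1},0,\dots,0\big)\in\mathbb R^n,\qquad p=\frac f{|D|},\qquad \omega=\frac{\partial_\theta f-\operatorname{div}(fv)}f,\tag{1}$$

and let $d=\omega-\partial_\theta\ln f$. Gradients and divergences are taken in $x$. For measurable $h:\mathbb R^m\to\mathbb R$, write

$$F_h(\theta)=\mathbb E[h(g(X;\theta))],\qquad G_h(\theta)=\mathbb E[h(g(X;\theta))\,\omega(X;\theta)].\tag{2}$$

The goal is to show that $F_\varphi'=G_\varphi$ on $\Theta$.

### 2.2. Overview of the Proof

The proof has three ingredients.

1\. *Differentiating along level sets.* On the open set where $D\ne0$, let $\mathcal L=\partial_\theta-v\cdot\nabla$. The definition of $v$ says exactly that

$$\mathcal Lg=0.$$

Differentiating this identity in $x_1,\dots,x_m$ gives $\mathcal LJ=VJ$, where $V=(\partial_{x_i}v_k)_{i,k\le m}$. By Jacobi's formula for the derivative of a determinant,

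$$\mathcal L\ln|D|=\operatorname{trace}(J^{-1}\mathcal LJ)=\operatorname{trace}V=\operatorname{div}v.\tag{3}$$

Since $\omega=\mathcal L\ln f-\operatorname{div}v$, it follows that $\omega=\mathcal L\ln p$. It also follows that $d=-\operatorname{trace}(J^{-1}\mathcal LJ)-v\cdot\nabla\ln f$, that is,

$$d=\sum_{i=1}^m\big(J^{-1}(\partial_{x_i}J)J^{-1}e_i\big)^T\partial_\theta g-\operatorname{trace}(J^{-1}\partial_\theta J)-(\partial_\theta g)^TJ^{-1}\nabla_{\bar x}\ln f.\tag{4}$$

Here $\bar x=(x_1,\dots,x_m)$ and $e_i$ is the $i$th unit vector. The sum in (4) equals $\operatorname{trace}(J^{-1}(v\cdot\nabla)J)$ because both expand to $\sum_{i,j,k}v_k(\partial_{x_i}\partial_{x_k}g_j)(J^{-1})_{ji}$. Equation (4) is formula (11) of Peng et al. (2018).

2\. *Integrating by parts.* For any $C^1$ function $w(x;\theta)$, the product rule gives

$$\partial_\theta(wf)-\operatorname{div}(wfv)=(\mathcal Lw+w\omega)f.\tag{5}$$

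Call $U$ *admissible* if it is bounded and open, has Lipschitz boundary, and satisfies $\bar U\subset\Omega$. Let $\nu$ be its outward unit normal. The Gauss–Green theorem states that $\int_U\operatorname{div}W\,dx=\int_{\partial U}W\cdot\nu\,ds$ for every field $W$ that is $C^1$ near $\bar U$.

Take $w=h(g)$ with $h$ bounded and $C^1$, so that $\mathcal Lw=0$. If $D(\cdot;\theta)$ has no zero in $\bar U$, integrating (5) yields

$$\left|\int_U\Big(\partial_\theta[h(g)f]-h(g)\,\omega f\Big)dx\right|\le\|h\|_\infty\int_{\partial U}|v\cdot\nu|\,f\,ds.\tag{6}$$

3\. *Taking limits.* As $U$ increases to $\Omega$, inequality (6) will give $F_h'=G_h$. This identity contains no derivative of $h$, and we will show that it survives dominated limits in $h$.

### 2.3. Bias Caused by a Singular Jacobian

Inequality (6) can fail when $D$ vanishes at a single point, even though every term is integrable.

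**Example 1.** Let $X$ be standard normal in $\mathbb R^2$, and let $g(x;\theta)=(|x|^2+3\theta)x$. At $\theta=0$,

$$D=3|x|^4,\qquad v=x/|x|^2,\qquad \omega=1.$$

For $h=1$ and $U=\{|x|<r\}$, inequality (6) would read $P(|X|<r)\le e^{-r^2/2}$, which is false for large $r$. Correspondingly, $F_1'(0)=0$ while $G_1(0)=1$.

The bias is the flux of $fv$ out of the origin. Lemma 2 will show that condition (A.4)(iv) excludes it.

### 2.4. Technical Details

Let $\bar g=(g,x_{m+1},\dots,x_n)$. This map has Jacobian determinant $D$. We write its values as $\bar y=(y,x_{m+1},\dots,x_n)$.

**(A.3)** *Function invertibility.* For a fixed $l$, the set $\Omega\setminus\mathcal N_\theta$ is a union of sets $E_1,\dots,E_l$, on each of which $\bar g(\cdot;\theta)$ is injective.

Set $\psi_i(\bar y;\theta)=(p\omega)(x;\theta)$ if $\bar y=\bar g(x;\theta)$ with $x\in E_i$, and $\psi_i=0$ otherwise. Put

$$M(\bar y)=\sum_{i=1}^l\sup_{\theta\in\Theta}|\psi_i(\bar y;\theta)|.$$

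The last condition refers to the truncations $\varphi_L=\max\{-L,\min\{\varphi,L\}\}\,\mathbf 1_{[-L,L]^m}$ and to smooth functions $\varphi_{\epsilon,L}$ such that

$$|\varphi_{\epsilon,L}|\le L,\qquad \varphi_{\epsilon,L}\to\varphi_L\ \text{ a.e. as }\epsilon\to0.$$

Peng et al. (2018) construct these under their condition (A.0), that $\varphi$ is continuous a.e. Any such family will do here. One always exists, because the standard mollifications of a locally integrable function converge to it a.e. (Evans 1998, Appendix C).

**(A.4)** *Integrability.*

(i) For all $\epsilon,L>0$, $\ \int_\Omega\sup_{\theta\in\Theta}|\partial_\theta[\varphi_{\epsilon,L}(g)f]|\,dx<\infty$.

(ii) $\mathbb E|d(X;\theta)|<\infty$.

(iii) There are admissible sets $U_1\subset U_2\subset\cdots$ with union $\Omega$, and $c\in(0,1)$, such that
$$\limsup_{k\to\infty}\int_{\partial U_k}|v\cdot\nu|\,f^c\,ds<\infty.$$

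(iv) $\mathbb E|\varphi(g(X;\theta))|<\infty$ and $\int_{\mathbb R^n}(1+|\varphi(y)|)M(\bar y)\,d\bar y<\infty$.

**Remark 1.** The field $v$ is undefined on $\mathcal N_\theta$, and the original statement does not discuss surfaces that meet this set. We read the surface integrals in (iii) and (6) as

$$\limsup_{t\to\theta}\int_{\partial U\setminus\mathcal N_t}(\cdots)(x;t)\,ds.$$

If $\partial U$ avoids $\mathcal N_\theta$, this is the ordinary integral, by continuity. By dominated convergence, it is also the ordinary integral if $\partial U\cap\mathcal N_\theta$ has surface measure zero and $v$ is bounded on $\partial U$, uniformly for $t$ near $\theta$.

**Remark 2.** Admissibility makes explicit the regularity needed for the normal and the integrand in (iii). We take the exhausting sets to be increasing, and we read the printed weight $|\varphi\vee1|$ as $|\varphi|\vee1$. The first part of (iv) is the original condition written in the variable $x$.

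**Theorem 1.** *Let $\varphi$ be measurable, and assume (A.1)–(A.4), with surface integrals read as in Remark 1. Then for every $\theta\in\Theta$,*

$$\frac{\partial}{\partial\theta}\mathbb E[\varphi(g(X;\theta))]=\mathbb E[\varphi(g(X;\theta))\,\omega(X;\theta)],\tag{7}$$

*where $\omega=\partial_\theta\ln f+d$ and $d$ is given by (4). Condition (A.4)(ii) may be omitted.*

Condition (A.3) and the definition of $M$ enter only through two inequalities. For measurable $u\ge0$,

$$\int_{\Omega\setminus\mathcal N_\theta}u(\bar g)\,|D|\,dx\le l\int_{\mathbb R^n}u\,d\bar y,\qquad\text{and}\qquad|\omega|f\le M(\bar g)\,|D|\ \text{ off }\mathcal N_\theta.\tag{8}$$

The second is immediate. For the first, the change-of-variables formula says that the left side is the integral of $u(\bar y)$ times the number of preimages of $\bar y$ in $\Omega\setminus\mathcal N_\theta$ (Evans and Gariepy 1992, Section 3.3). That number is at most $l$.

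Both lemmas below assume (A.1)–(A.3) and (A.4)(iv).

**Lemma 1.** *Suppose that $h_j\to h$ a.e., that $|h_j|\le C(1+|\varphi|)$ for a constant $C$, and that $F_{h_j}'=G_{h_j}$ on $\Theta$. Then $F_h'=G_h$ on $\Theta$.*

*Proof.* If $Z\subset\mathbb R^m$ is null, then (8) with $u=\mathbf 1_{Z\times\mathbb R^{n-m}}$ and (A.1) give $P(g(X;\theta)\in Z)=0$. Hence $F_{h_j}\to F_h$ pointwise, by dominated convergence. By (8), (iv), and dominated convergence again,

$$\sup_{\theta\in\Theta}|G_{h_j}(\theta)-G_h(\theta)|\le l\int_{\mathbb R^n}|h_j(y)-h(y)|\,M(\bar y)\,d\bar y\to0.$$

If differentiable functions converge pointwise and their derivatives converge uniformly, then the limit is differentiable with the limiting derivative (Rudin 1976, Theorem 7.17). ∎

**Lemma 2.** *Inequality (6), read as in Remark 1, holds for every $\theta\in\Theta$, every admissible $U$, and every bounded $h\in C^1(\mathbb R^m)$.*

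Section 2.2 proved this when $D$ has no zero in $\bar U$. Appendix A proves the general case by inserting a cutoff in (5).

*Proof of Theorem 1.* Fix $\theta$ and let $h=\varphi_{\epsilon,L}$. By (i), we may differentiate under the integral:

$$F_h'(\theta)=\int_\Omega\partial_\theta[h(g)f]\,dx.$$

For $a>0$, the set $\{f(\cdot;\theta)\ge a\}$ is compact by (A.2), so it lies in $U_k$ for large $k$. Thus $\eta_k=\max_{\partial U_k}f(\cdot;\theta)\to0$. Lemma 2 and (iii) give

$$\left|\int_{U_k}\Big(\partial_\theta[h(g)f]-h(g)\,\omega f\Big)dx\right|\le L\,\eta_k^{1-c}\int_{\partial U_k}|v\cdot\nu|\,f^c\,ds\to0.$$

Both terms on the left are integrable over $\Omega$, by (i), (8), and (iv). Hence $F_h'(\theta)=G_h(\theta)$.

Lemma 1 extends this identity to $\varphi_L$ as $\epsilon\to0$, and then to $\varphi$ as $L\to\infty$. Formula (4) was proved in Section 2.2. ∎

**Remark 3.** The upper limit in Remark 1 serves only to obtain (6). If the Gauss–Green formula is granted across $\mathcal N_\theta$, as in equation (8) of Peng et al. (2018), then our proof works with ordinary surface integrals and without Appendix A. If it is not granted, and the surfaces meet $\mathcal N_\theta$ in such a way that (iii) holds only for the ordinary integrals, we make no claim.

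**Remark 4.** The functions $\varphi_{\epsilon,L}$ appear in the proof because hypothesis (i) is stated for them. Appendix B shows that this hypothesis cannot be deleted.

## 3. Applications

We first restate the conditions without mollifiers or inverse functions, and then check them in two examples.

### 3.1. Explicit Conditions

**Corollary 1.** *Assume (A.1), (A.2), and (A.4)(iii), read as in Remark 1. Suppose that for every $\theta$, the map $\bar g(\cdot;\theta)$ is at most $l$-to-one off $\mathcal N_\theta$ and $p|\omega|\le M(\bar g)$ there, for a fixed $l$ and a fixed measurable function $M$. Suppose also that*

$$\int_\Omega\sup_{\theta\in\Theta}\big(|\partial_\theta f|+f\,|\partial_\theta g|\big)\,dx<\infty.$$

*Then (7) holds for every measurable $\varphi$ that satisfies (A.4)(iv) with this $M$.*

*Proof.* The inequalities (8) still hold. The standard mollifications of $\varphi_L$ are bounded and have bounded gradients, so they satisfy (i). The proof of Theorem 1 now applies. ∎

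### 3.2. Probability Constraints (Peng et al. 2018)

In the investment example of Peng et al. (2018, Section 3.1), $X$ is normal with mean $\mu$ and variance $\sigma^2$, $\varphi=\mathbf 1_{[1+r,\infty)}$, and $g=(1+b)\theta+(1+x)\theta_2$ with $\theta_2>0$. Here $D=\theta_2$ and $v=(1+b)/\theta_2$ are constant, so

$$\omega=\mathcal L\ln f=\frac{(1+b)(x-\mu)}{\theta_2\sigma^2}.$$

For bounded $\Theta$, the envelope $M$ has Gaussian tails, and Corollary 1 applies with $U_k=(-k,k)$.

### 3.3. A Moving Singular Set

Let $X$ be standard normal in $\mathbb R^2$, let $g=(x_1-\theta)^3+x_2$, and let $\Theta$ be bounded. The singular line $\{x_1=\theta\}$ meets every large circle about the origin. Since $v=(-1,0)$ is bounded, the surface integrals over these circles are the ordinary ones, and (iii) holds.

We have $\omega=-x_1$. With $z=(y-x_2)^{1/3}$, take

$$M=\frac{\sup_\theta|z+\theta|\,f(z+\theta,x_2)}{3z^2}.$$

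This is integrable because $dy=3z^2dz$. Thus $-X_1\varphi(g(X;\theta))$ is unbiased for every bounded measurable $\varphi$.

## 4. Conclusions

Under (A.1)–(A.4), read as in Remark 1, the unbiasedness of GLR follows from the identity $\mathcal Lg=0$, the Gauss–Green theorem, and uniform convergence of derivatives. No continuity of $\varphi$ is needed. The same envelope $M$ controls both the passage to discontinuous performances and the singular set of the Jacobian. It remains to decide whether the upper limit in Remark 1 can always be replaced by the ordinary integral.

## Appendix A. Proof of Lemma 2

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\kappa(s)=\chi(s)+s\chi'(s)$. For $\delta>0$, let $w=h(g)\chi(\delta p)$.

Since $f>0$ on $\Omega$, the function $p$ tends to infinity at each point of $\Omega\times\Theta$ where $D=0$. So $w$ vanishes near each such point, and $wf$ and $wfv$, extended by zero, are $C^1$ on $\Omega\times\Theta$. Because $\mathcal Lg=0$ and $\mathcal Lp=p\omega$, identity (5) becomes

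$$\partial_\theta(wf)-\operatorname{div}(wfv)=h(g)\,\kappa(\delta p)\,\omega f.$$

At parameter value $t$, define

$$\alpha_\delta(t)=\int_Uh(g)\chi(\delta p)f\,dx,\qquad\beta_\delta(t)=\int_Uh(g)\kappa(\delta p)\,\omega f\,dx,\qquad B(t)=\int_{\partial U\setminus\mathcal N_t}|v\cdot\nu|f\,ds.$$

Define $\alpha$ and $\beta$ in the same way, with $\chi$ and $\kappa$ replaced by $1$. Then $\alpha_\delta$ and $\alpha$ are $C^1$, and $\beta_\delta$ is continuous. The Gauss–Green theorem gives $|\alpha_\delta'-\beta_\delta|\le\|h\|_\infty B$. By the mean value theorem, for small $\tau>0$,

$$\left|\alpha_\delta(\theta+\tau)-\alpha_\delta(\theta)-\int_\theta^{\theta+\tau}\beta_\delta(t)\,dt\right|\le\tau\|h\|_\infty\sup_{\theta<t<\theta+\tau}B(t).\tag{9}$$

As $\delta\to0$, we have $\alpha_\delta\to\alpha$ pointwise, by (A.1) and dominated convergence. Next, $\kappa(\delta p)=1$ unless $|D|<\delta f$. Put $C=\|h\|_\infty\|\kappa-1\|_\infty$. Using (8), and splitting according to whether $M(\bar g)\le R$, we get for any $R>0$

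$$|\beta_\delta(t)-\beta(t)|\le C\int_{\{0<|D|<\delta f\}}M(\bar g)\,|D|\,dx\le C\left(R\delta+l\int_{\{M>R\}}M\,d\bar y\right).$$

Take $R=\delta^{-1/2}$. Since $M$ is integrable, $\beta_\delta\to\beta$ uniformly on $\Theta$, and so $\beta$ is continuous.

In (9), let $\delta\to0$, divide by $\tau$, and let $\tau\to0$. This gives

$$|\alpha'(\theta)-\beta(\theta)|\le\|h\|_\infty\limsup_{t\to\theta}B(t),$$

which is (6). ∎

## Appendix B. Condition (A.4)(i) Cannot Be Deleted

This example is not used in the proof. Let $m=n=2$ and $\Theta=(0,1)$, and let $K$ be the Cantor function. For each $j$, there is a smooth nondecreasing function within $2^{-j}$ of $K$ whose derivative vanishes outside the middle thirds removed at step $j+1$. A rapidly increasing sequence of indices gives functions $\gamma_0,\gamma_1,\dots$ converging to $K$, with at most one nonzero derivative at each $\theta$.

Let $\rho(r)=r/\sqrt{1+r^2}$. For $r\in[k,k+1]$, let $\gamma(r,\theta)$ interpolate between $\gamma_k(\theta)$ and $\gamma_{k+1}(\theta)$ by a fixed smooth step that is constant near the endpoints. If the indices grow fast enough, then $|\partial_r\gamma|\le\rho'/2$. Put

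$$g(x;\theta)=\frac{x}{\sqrt{1+|x|^2}}+\gamma(|x|,\theta)\,e_1.$$

With $r=|x|$, we have $D=(\rho/r)(\rho'+\partial_r\gamma\cdot x_1/r)>0$, and $D=1$ at the origin. The circles $|x|=r$ map to strictly nested circles. Hence $g(\cdot;\theta)$ is a diffeomorphism of $\mathbb R^2$ onto the open unit disk centered at $K(\theta)e_1$.

Take $f=D/\pi$. Then (A.1)–(A.3) hold. Since $p=1/\pi$, we have $\omega=0$ and $M=0$. For each $\theta$, the field $v$ has compact support, so (ii) and (iii) hold. For $\varphi(y)=y_1$, conditions (A.0) and (iv) hold too. Yet $G_\varphi=0$, while $F_\varphi=K$ is not constant. Thus (7) cannot hold for every $\theta$.
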